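# Shared and Staggered Gains for Seesaw Steepest Descent on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract** Seesaw (cyclic block) steepest descent takes a gradient step in each of $M$ subvectors in turn. Spall found numerically that it tolerates larger gains (step sizes) than standard steepest descent, and asked whether it is faster in general and which gains are best. We study these questions for convex quadratic losses with condition number $\kappa$, allowing time-varying gains of any size. On these losses, standard steepest descent with Chebyshev gains halves the excess loss in $O(\sqrt\kappa)$ iterations. We prove that if the subvectors share one gain in each iteration, then every real gain sequence needs $\kappa^{1-o(1)}$ seesaw iterations in the worst case, already with two scalar parameters. With a fixed $M\ge4$ and singular Hessians admitted, the optimal order is exactly $\kappa$. We then construct nonnegative gains that give the subvectors their long steps at different times and need only $O(\kappa^{\alpha_M})$ iterations. Here $\alpha_M<1$ for every fixed $M$, and $\alpha_2=\log 9/\log 12<0.885$. The construction uses no momentum, randomization, or block minimization.

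**Keywords** Cyclic optimization · Block coordinate descent · Gain sequence · Lower bound · Acceleration

## 1 Introduction

In the seesaw form of steepest descent, the parameter vector is split into subvectors. Each subvector in turn moves against its own part of the gradient, evaluated at the latest values of all parameters. Spall [1] compared this process with standard steepest descent on three test functions, using one constant gain for both subvectors. Seesaw could be run with more aggressive gains, and with tuned gains it was much faster. He asked whether this advantage is general and whether there are best gains.

Aggressive gains are most powerful when they vary with the iteration. On quadratic losses, Young's Chebyshev gains [2] reduce the iteration count of standard steepest descent from order $\kappa$ to order $\sqrt\kappa$. This paper asks how much seesaw can gain from the same freedom. The answer depends on whether the gain is *shared* by the subvectors within an iteration or may be *staggered* among them. For fixed $M$, the worst-case number of iterations needed to halve the excess loss of a convex quadratic is as follows.

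| Method | Iterations | Source |
|---|---|---|
| Standard, best gains | $\Theta(\sqrt\kappa)$ | [2] |
| Seesaw, best shared gains, $M\ge2$ | $\kappa^{1-o(1)}$ | Theorem 3.1(i) |
| Seesaw, best shared gains, $M\ge4$, singular Hessians admitted | $\Theta(\kappa)$ | Theorem 3.1(ii) |
| Seesaw, staggered gains | $O(\kappa^{\alpha_M})$, $\alpha_M<1$ | Theorem 3.2 |

Thus, when each method has one optimally chosen gain per iteration, seesaw is almost quadratically slower than the standard method. At an accuracy polynomial in $1/\kappa$, this remains true on a single problem to which the gains may be tuned with hindsight (Corollary 3.1). Staggering recovers a polynomial speed-up. We do not determine the best exponent for staggered gains.

## 2 Background and Related Literature

Let $\theta\in\mathbb R^p$ consist of subvectors $\theta^{(1)},\dots,\theta^{(M)}$, and consider
$$L(\theta)=L^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad 0\preceq H\preceq I. \tag{1}$$
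Let $\mathcal Q(\kappa)$ be the class of these losses, in all dimensions, whose nonzero Hessian eigenvalues lie in $[1/\kappa,1]$. Let $\mathcal Q_+(\kappa)$ be the subclass with $H$ positive definite. Young's bound holds on all of $\mathcal Q(\kappa)$. Norms are Euclidean or spectral, and $\log$ without a subscript is the natural logarithm.

Most rate results for cyclic gradient steps concern constant gains. Beck and Tetruashvili [3] give upper bounds. Sun and Ye [4] prove lower bounds on quadratics for the usual gains, with emphasis on the number of coordinates. Kamri et al. [5] give a lower bound for smooth convex losses with one constant gain per subvector. These results do not exclude acceleration by time-varying gains.

Acceleration is classical for two subvectors when the diagonal blocks of $H$ are identities or, equivalently, can be inverted exactly. This is the setting of successive over-relaxation (Young [6]) and of the cyclic Chebyshev method (Golub and Varga [7]). Peng and Yin [8] find the optimal constant gains under the same assumption. We make no assumption on the diagonal blocks and do not invert them.

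For standard steepest descent on smooth convex losses, Altschuler and Parrilo [9] and Grimmer et al. [10] obtain acceleration by recursively placing long steps between copies of a shorter schedule. Bok and Altschuler [11] extend this to proximal steps. Jeong and Hong [12] prove that the exponent $0.786\ldots$ of [9] is optimal for predetermined gains on smooth strongly convex losses. Kamri et al. [13] optimize gains numerically over finite horizons and report evidence that acceleration extends to cyclic methods. We know of no earlier proof of an improved exponent for seesaw with general diagonal blocks.

Our construction borrows the recursive pattern of [9, 10]. Its analysis rests on a matrix inequality that handles noncommuting block updates. Our lower bound, like that of [12], limits the number of large gains, and the sum $\Phi$ used below also appears there. The mechanism is different: we continue the iteration matrix to a negative curvature, where all its entries become nonnegative.

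## 3 Algorithm and Convergence Analysis

### 3.1 Seesaw Algorithm

Write $g^{(m)}=\partial L/\partial\theta^{(m)}$. Given real gains $a_k^{(m)}$, the process is as follows.

**Step 0:** Choose $\hat\theta_0$ and set $k=0$.

**Step 1:** Set $\theta=\hat\theta_k$. For $m=1,\dots,M$ in this order, replace $\theta^{(m)}$ by $\theta^{(m)}-a_k^{(m)}g^{(m)}(\theta)$.

**Step 2:** Set $\hat\theta_{k+1}=\theta$, increase $k$ by one, and return to Step 1.

The gains are *shared* if $a_k^{(m)}=a_k$ for all $m$. Gains for $N$ iterations are *$\varepsilon$-accurate* on a class if
$$L(\hat\theta_N)-L^*\le\varepsilon\,[L(\hat\theta_0)-L^*]$$
for every loss in the class, every partition into $M$ subvectors, and every $\hat\theta_0$. The gains may depend on $\kappa,\varepsilon,M$, and $N$. Individual steps may increase the loss.

Factor $H=A^\top A$, where $A=[A_1,\dots,A_M]$ has full row rank, and put
$$z=A(\theta-\theta^*),\qquad X_m=A_mA_m^\top,\qquad S=\sum_{m}X_m=AA^\top .$$
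Then $L-L^*=\frac12\|z\|^2$, and the eigenvalues of $S$ are the nonzero eigenvalues of $H$. A step with gain $a$ in subvector $m$ acts on the residual $z$ by
$$z\mapsto(I-aX_m)z. \tag{2}$$

The following baseline is an estimate of a standard kind (compare [3]).

**Lemma 3.1** *Let $X_m\succeq0$, $S=\sum_mX_m\preceq I$, and $a=1/\sqrt M$. Then $B=(I-aX_M)\cdots(I-aX_1)$ satisfies $B^\top B\preceq I-S/(4\sqrt M)$.*

*Proof* Let $z_0=z$ and $z_m=(I-aX_m)z_{m-1}$. Put $v_m=X_m^{1/2}z_{m-1}$ and $D=\sum_m\|v_m\|^2$. Since $aX_m\preceq I$, we have $\|z_{m-1}\|^2-\|z_m\|^2\ge a\|v_m\|^2$. Hence $\|z\|^2-\|Bz\|^2\ge aD$.

The matrix $[X_1^{1/2},\dots,X_M^{1/2}]$ has norm at most one, so $z-z_{m-1}=a\sum_{j<m}X_j^{1/2}v_j$ has norm at most $a\sqrt D$. By the triangle inequality,
$$(z^\top Sz)^{1/2}=\Big(\sum_m\|X_m^{1/2}z\|^2\Big)^{1/2}\le\sqrt D+\sqrt M\,a\sqrt D=2\sqrt D .$$
Combining the two estimates proves the lemma. □

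In particular, a constant shared gain is $\varepsilon$-accurate on $\mathcal Q(\kappa)$ after $\lceil4\sqrt M\,\kappa\log(1/\varepsilon)\rceil$ iterations.

### 3.2 Lower Bound for Shared Gains

For $\kappa\ge2$, define
$$\Lambda(\kappa)=(27\log_2\kappa)^{1+\log_2\log_2\kappa}.$$
As $\kappa\to\infty$, we have $\Lambda(\kappa)=\exp(O((\log\log\kappa)^2))=\kappa^{o(1)}$.

**Theorem 3.1** *Let $\kappa\ge2$ and $0<\varepsilon<1$, and let $a_0,\dots,a_{N-1}$ be real shared gains.*

*(i) If $M\ge2$ and the gains are $\varepsilon$-accurate on $\mathcal Q_+(\kappa)$, then*
$$N\ge\frac{\kappa\log(1/\varepsilon)}{240\,\Lambda(\kappa)}. \tag{3}$$

*(ii) If $M\ge4$ and the gains are $\varepsilon$-accurate on $\mathcal Q(\kappa)$, then $N\ge c\,\kappa\log(1/\varepsilon)$, where $c>0$ is an absolute constant.*

**Remark 3.1** For $M=2$, the proof uses only losses in two scalar parameters. On these losses alone, shared-gain seesaw has a worse exponent than standard steepest descent attains on all smooth strongly convex losses [9].

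**Remark 3.2** We use Hadamard's three-circles theorem [14]: if $f$ is holomorphic on an annulus, then $\log\max_{|\zeta|=e^\eta}|f(\zeta)|$ is convex in $\eta$.

*Proof* Let $J=\lfloor\log_2\kappa\rfloor$ and $\mu=2^{-J}$, so that $1/\kappa\le\mu\le2/\kappa$ and $\mu\le1/2$.

*The test losses.* For $s,t\in[\mu,1]$, take
$$A_1=\tfrac1{\sqrt2}(\sqrt s,\sqrt t)^\top,\qquad A_2=\tfrac1{\sqrt2}(\sqrt s,-\sqrt t)^\top .$$
Then $S=\operatorname{diag}(s,t)$. By (2), one iteration with shared gain $2h$ multiplies $z$ by
$$\begin{pmatrix}(1-hs)^2-h^2st&h^2\sqrt{st}\,(s-t)\\-h^2\sqrt{st}\,(s-t)&(1-ht)^2-h^2st\end{pmatrix}.$$
Conjugation by $\operatorname{diag}(-\sqrt t,\sqrt s)$, which does not depend on $h$, turns this matrix into
$$R(h)=\begin{pmatrix}(1-hs)^2-h^2st&-h^2t(s-t)\\h^2s(s-t)&(1-ht)^2-h^2st\end{pmatrix}. \tag{4}$$

For (i), put $n=N$ and $h_k=a_{k-1}/2$. For (ii), use $A=[A_1,A_2,A_1,A_2]/\sqrt2$. This has the same $S$, and one iteration with gain $4h$ corresponds to $R(h)^2$. In that case put $n=2N$ and $h_{2k-1}=h_{2k}=a_{k-1}/4$. In either case, any further subvectors are uncoupled scalars of unit curvature that start at their optimum.

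Let $F(s,t)$ be the $(2,2)$ entry of $R(h_n)\cdots R(h_1)$. It is a polynomial in $s$ and $t$. Diagonal conjugation preserves diagonal entries, so accuracy from the initial residual $(0,1)^\top$ gives
$$|F(s,t)|^2\le\varepsilon\qquad(\mu\le s,t\le1). \tag{5}$$
This is the only consequence of accuracy that we use. Define
$$\Phi(r)=\sum_{k=1}^n\log(1+|h_k|r),\qquad \Psi(r)=\Phi(r)/r .$$
Since $\Phi$ is concave and $\Phi(0)=0$, the function $\Psi$ is nonincreasing.

*The end values of $\Psi$.* We claim that
$$\Psi(1)\le3n,\qquad\Psi(\mu)\ge\frac{\kappa\log(1/\varepsilon)}{80}. \tag{6}$$
By (4), $P(t):=F(t,t)=\prod_k(1-2h_kt)$.

First substitute $t(\zeta)=\frac34-\frac18(\zeta+\zeta^{-1})$, which maps the unit circle onto $[\frac12,1]$. The maximum principle applied to $\zeta^{-n}P(t(\zeta))$ gives $|P(t(\zeta))|\le|\zeta|^n$ for $|\zeta|\ge1$. The imaginary point $t=\mathrm i/2$ has a preimage with $1\le|\zeta|\le9$. Therefore
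$$2^{-n/2}e^{\Phi(1)}\le\prod_k(1+h_k^2)^{1/2}=|P(\mathrm i/2)|\le9^n,$$
which proves the first claim.

Next substitute $t(\zeta)=\mu[\frac32-\frac14(\zeta+\zeta^{-1})]$. The unit circle maps onto $[\mu,2\mu]$, and $\zeta_0=3+2\sqrt2$ maps to $0$. On $|\zeta|=\zeta_0^2$ we have $|t|\le10\mu$, so $\log|P|\le\Phi(20\mu)\le20\Phi(\mu)$. The three-circles theorem gives
$$0=\log|P(0)|\le\tfrac14\log\varepsilon+10\,\Phi(\mu).$$
Since $1/\mu\ge\kappa/2$, the second claim follows.

*Large gains are rare.* Let $\mu\le\tau\le s\le1$ and $\sigma=\tau/s$. We claim that
$$\sum_k\log(1+h_k^2s\tau)\le26\sqrt\sigma\,\Phi(s), \tag{7}$$
and that, in case (ii),
$$\sum_k\log(1+h_k^4s^3\tau)\le52\sqrt\sigma\,\Phi(s). \tag{8}$$
The left sides are at most $2\Phi(s)$ and $4\Phi(s)$, respectively, so we may assume $\sigma\le1/16$. We bound $F(s,-\tau)$ from above and from below.

For complex $t$ with $|t|\le2s$, each absolute row sum of (4) is at most $(1+3|h|s)^2\le(1+|h|s)^6$. Hence $\log|F(s,t)|\le6\Phi(s)$ for these $t$. Substitute
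$$t(\zeta)=\frac{s+\tau}2-\frac{s-\tau}4(\zeta+\zeta^{-1}).$$
The unit circle maps onto $[\tau,s]$, where $|F|\le1$ by (5). The circle $|\zeta|=e$ maps into $|t|\le2s$. We have $t(e^\eta)=-\tau$ for the positive $\eta$ with $\cosh\eta=1+4\tau/(s-\tau)$. Since $\cosh\eta\le1+8\sigma$, it follows that $\eta\le4\sqrt\sigma\le1$. The three-circles theorem now gives
$$\log|F(s,-\tau)|\le24\sqrt\sigma\,\Phi(s). \tag{9}$$

At $t=-\tau$, *every entry of (4) is nonnegative, for every real $h$*. No cancellation can occur in the matrix product, so
$$F(s,-\tau)\ge\prod_kR(h_k)_{22}. \tag{10}$$
To estimate a factor, put $u=|h|s$ and $y=2u\sigma/(1+u^2\sigma)$. Then
$$R(h)_{22}\ge1-2u\sigma+u^2\sigma=(1+u^2\sigma)(1-y).$$
We have $y\le\sqrt\sigma\min\{u,1\}\le1/4$ and $\min\{u,1\}\le\log(1+u)/\log2$. Thus
$$-\log(1-y)\le\tfrac43y\le2\sqrt\sigma\log(1+u),$$
and consequently
$$R(h)_{22}\ge(1+h^2s\tau)(1+|h|s)^{-2\sqrt\sigma}. \tag{11}$$
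Inequalities (9)–(11) prove (7).

In case (ii), group the factors into equal pairs before using nonnegativity. By (4) and (11), each pair contributes at least
$$[R(h)^2]_{22}=[R(h)_{22}]^2+h^4s\tau(s+\tau)^2\ge(1+h^4s^3\tau)(1+|h|s)^{-4\sqrt\sigma}.$$
Together with (9), this bounds half the left side of (8) by $26\sqrt\sigma\,\Phi(s)$, as required.

*Conclusion of (i).* Put $\psi_j=\Psi(2^j\mu)$ for $0\le j\le J$. With $x_k=|h_k|r$, direct calculation gives
$$\Psi(r/2)-\Psi(r)=\frac1r\sum_k\log\Big(1+\frac{x_k^2}{4(1+x_k)}\Big). \tag{12}$$
For $1\le j\le J$, take $r=2^j\mu$, $s=\min\{1,r^2/\mu\}$, and $\tau=r^2/s$. Then $\mu\le\tau\le s$ and $\sqrt\sigma\,\Phi(s)=r\Psi(s)$. By (7) and (12),
$$\psi_{j-1}\le\psi_j+26\,\psi_{\min\{2j,J\}}.$$
For $1\le \ell\le J$, sum this inequality over $\lfloor \ell/2\rfloor<j\le \ell$. Since $\psi_j$ is nonincreasing in $j$, we obtain
$$\psi_{\lfloor \ell/2\rfloor}\le(1+26\ell)\psi_\ell\le27J\,\psi_\ell .$$
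At most $1+\log_2J$ halvings take $J$ to $0$. Hence $\Psi(\mu)\le\Lambda(\kappa)\Psi(1)$, and (6) gives (3).

*Conclusion of (ii).* For $x\ge0$ and $0<\delta\le1$,
$$\log\Big(1+\frac{x^2}{4(1+x)}\Big)\le\delta\log(1+x)+\delta^{-2}\log(1+x^4). \tag{13}$$
Indeed, if $x\le\delta$, the left side is at most $\delta x/(1+x)\le\delta\log(1+x)$. If $x\ge\delta$, it is at most $\log(1+\delta^{-2}x^4)\le\delta^{-2}\log(1+x^4)$.

For $r=2^j\mu$ with $1\le j\le J$, choose
$$\delta_j=\max\{r^{1/3},(\mu/r)^{1/9}\},\qquad s=r\delta_j^{-3},\qquad\tau=r\delta_j^{9}.$$
Then $\mu\le\tau\le r\le s\le1$ and $s^3\tau=r^4$. Also,
$$\sqrt\sigma\,\Phi(s)=\delta_j^3r\Psi(s)\le\delta_j^3r\Psi(r).$$
Combining (8), (12), and (13) gives $\psi_{j-1}\le(1+53\delta_j)\psi_j$. Finally,
$$\sum_{j=1}^J\delta_j\le\sum_{j=1}^J\big(2^{(j-J)/3}+2^{-j/9}\big)$$
is bounded independently of $J$. Thus $\Psi(\mu)\le C\Psi(1)$ for an absolute constant $C$, and (6) proves (ii). □

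In [1], the gains are tuned separately for each test problem. The next result shows that even unrestricted tuning does not remove the obstruction.

**Corollary 3.1** *Let $M=2$, $\kappa\ge2$, and let $d\ge3$ be odd. There exist a loss in $\mathcal Q_+(\kappa)$ with $p=2d^2$ and a nonoptimal point $\hat\theta_0$ such that, for all $N\le(d-1)/2$ and all real shared gains,*
$$\frac{L(\hat\theta_N)-L^*}{L(\hat\theta_0)-L^*}\ge\frac1{4d^2}\exp\Big(-\frac{240\,\Lambda(\kappa)N}{\kappa}\Big). \tag{14}$$

**Remark 3.3** Take $d=2\lceil\kappa\rceil+1$ and $\kappa\ge200$. Reducing the excess loss of this one problem by the factor $\kappa^{-3}$ then takes at least $\kappa/(240\Lambda(\kappa))$ iterations. This holds however the shared gains are chosen, including by line search or with full knowledge of $H$ and $\theta^*$. Standard steepest descent needs only $O(\sqrt\kappa\log\kappa)$ iterations.

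*Proof* Let $\lambda_1,\dots,\lambda_d$ be the zeros of the Chebyshev polynomial of degree $d$, mapped affinely to $[1/\kappa,1]$. Form the direct sum of the $d^2$ two-parameter test losses with $(s,t)=(\lambda_i,\lambda_j)$. Put the first parameter of each in $\theta^{(1)}$ and the second in $\theta^{(2)}$, and start each at residual $(0,1)^\top$. The ratio $\rho$ on the left of (14) satisfies
$$\rho\ge d^{-2}\sum_{i,j}F(\lambda_i,\lambda_j)^2 .$$

The rescaled Chebyshev polynomials $1,\sqrt2\,T_1,\dots,\sqrt2\,T_{d-1}$ are orthonormal for the uniform probability measure on the nodes. By Cauchy–Schwarz, every real polynomial $f$ of degree less than $d$ therefore satisfies $f^2\le2\sum_if(\lambda_i)^2$ on $[1/\kappa,1]$.

The degree of $F$ in each variable is at most $2N<d$. Applying the last inequality in both variables gives (5) with $\varepsilon=4d^2\rho$. This number is positive because $F(0,0)=1$. If it is at least one, then (14) is immediate. Otherwise the proof of Theorem 3.1(i) gives (3), which rearranges to (14). □

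### 3.3 Acceleration with Staggered Gains

Let $(m,a)$ denote the instruction to take a gradient step in subvector $m$ with gain $a$. Each instruction can be carried out in one seesaw iteration by setting the other gains to zero. The length of a list of instructions therefore bounds both the number of iterations and the number of partial gradients needed.

For $j\ge0$, put
$$m_j=1+(j\bmod M),\qquad w_j=\frac{3^j\,(4/3)^{\lfloor j/M\rfloor}}{4\sqrt M}.$$
Let $\mathcal S_0$ visit the subvectors in the order $1,\dots,M,M,\dots,1$, always with gain $1/\sqrt M$. Define recursively
$$\mathcal S_{j+1}=\mathcal S_j,\ (m_j,w_j/2),\ \mathcal S_j,\ (m_j,w_j/2),\ \mathcal S_j. \tag{15}$$
The length of $\mathcal S_j$ is $n_j=(2M+1)3^j-1$. For $M=2$, the inserted gains are proportional to $1,3,12,36,144,\dots$ and belong alternately to the two subvectors. Set
$$\alpha_M=\frac{\log 3^M}{\log(4\cdot3^{M-1})}<1.$$

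**Theorem 3.2** *Let $M\ge2$.*

*(i) Given $\kappa\ge1$ and $0<\varepsilon<1$, let $j$ be the least index with $w_j\ge\kappa$. Repeating $\mathcal S_j$ a total of $\lceil\log_4(1/\varepsilon)\rceil$ times is $\varepsilon$-accurate on $\mathcal Q(\kappa)$. The number of iterations is at most*
$$40M^{3/2}\kappa^{\alpha_M}\lceil\log_4(1/\varepsilon)\rceil .$$

*(ii) For every loss (1), every partition, and every $j\ge0$, the point $\theta$ produced by $\mathcal S_j$ from $\hat\theta_0$ satisfies*
$$L(\theta)-L^*\le\frac{\|\hat\theta_0-\theta^*\|^2}{8w_j}.$$

**Remark 3.4** Each $\mathcal S_j$ is a prefix of the next. For fixed $M$, part (ii) therefore gives one infinite gain sequence with rate $O(N^{-1/\alpha_M})$ at the times $N=n_j$. For two subvectors, $1/\alpha_2>1.13$.

The proof rests on the following inequality, in which the matrices need not commute.

**Lemma 3.2** *Let $U,G,X$ be symmetric, with $0\preceq X\preceq G$ and $0\preceq U\preceq(I+G)^{-1}$. Then*
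$$0\preceq U(I-\tfrac12X)\,U\,(I-\tfrac12X)U\preceq(I+3G+X)^{-1}.$$

*Proof* We may assume that $U$ is positive definite. The general case follows by using $(1-\eta)U+\eta(I+G)^{-1}$ and letting $\eta\downarrow0$. Put $K=U^{-1}-I$, so that $K\succeq G\succeq X$.

For any $z$, let $y=U(I-\frac12X)z$ and $v=z-y$. The equation $(I+K)y=z-\frac12Xz$ becomes
$$v=Ky+\tfrac12X(y+v).$$
Taking the inner product with $2(y-v)$ gives
$$2y^\top v+2y^\top Kv=2\|v\|^2+2y^\top Ky+y^\top Xy-v^\top Xv .$$
Substitute this for the cross terms in $(y+v)^\top(I+K)(y+v)$. The result is
$$z^\top U^{-1}z=y^\top(I+3K+X)y+3\|v\|^2+v^\top(K-X)v .$$
With $Z=I+3G+X$, it follows that $y^\top Zy\le z^\top U^{-1}z$. Equivalently, $C=Z^{1/2}U(I-\frac12X)U^{1/2}$ has norm at most one. Hence $0\preceq CC^\top\preceq I$. Multiplying on both sides by $Z^{-1/2}$ proves the lemma. □

*Proof of Theorem 3.2* Let $U_j$ be the matrix by which $\mathcal S_j$ multiplies the residual. By (2) and (15),
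$$U_0=B^\top B,\qquad U_{j+1}=U_j(I-\tfrac12w_jX_{m_j})U_j(I-\tfrac12w_jX_{m_j})U_j,$$
with $B$ as in Lemma 3.1. Define
$$G_j=w_jS+\frac{w_j}3\sum_{m<m_j}X_m .$$
We have $w_{j+1}=3w_j$ if $m_j<M$, and $w_{j+1}=4w_j$ if $m_j=M$. In both cases,
$$G_{j+1}=3G_j+w_jX_{m_j}.$$

Lemma 3.1 gives $0\preceq U_0\preceq I-G_0\preceq(I+G_0)^{-1}$. Since $w_jX_{m_j}\preceq G_j$, Lemma 3.2 applies at every level. By induction,
$$0\preceq U_j\preceq(I+G_j)^{-1}\preceq(I+w_jS)^{-1}. \tag{16}$$

For (i), we have $w_jS\succeq I$, so $\|U_j\|\le1/2$. Each repetition of $\mathcal S_j$ therefore multiplies the excess loss by at most $1/4$. To bound the length, note that $j\ge1$ and
$$\kappa>w_{j-1}\ge\frac{3}{16\sqrt M}\,3^{(j-1)/\alpha_M}.$$
Thus $3^j\le16\sqrt M\,\kappa^{\alpha_M}$, and $n_j\le40M^{3/2}\kappa^{\alpha_M}$.

For (ii), inequality (16) implies $U_j^{1/2}(I+w_jS)U_j^{1/2}\preceq I$. Multiplying on both sides by $U_j^{1/2}$ gives
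$$w_jU_jSU_j\preceq U_j-U_j^2\preceq\tfrac14I .$$
Since $S=AA^\top$, this says that $\|U_jA\|^2\le1/(4w_j)$. The claim follows from $L(\theta)-L^*=\frac12\|U_jA(\hat\theta_0-\theta^*)\|^2$. □

The rate in part (i) also holds locally for nonquadratic losses.

**Corollary 3.2** *Suppose that $L$ is twice continuously differentiable near an unconstrained local minimizer $\theta^*$, and that its Hessian $H$ there has all eigenvalues in $[1/\kappa,1]$. If $\hat\theta_0$ is sufficiently close to $\theta^*$, then every repetition of the list in Theorem 3.2(i) multiplies $\|H^{1/2}(\theta-\theta^*)\|$ by at most $2/3$.*

*Proof* The list defines a continuously differentiable map near $\theta^*$ that fixes $\theta^*$. Its derivative there is $H^{-1/2}U_jH^{1/2}$, where $U_j$ is formed with $A=H^{1/2}$. In the norm $\|H^{1/2}\cdot\|$, this derivative has norm at most $1/2$. By continuity, the derivative has norm at most $2/3$ on a small ball about $\theta^*$, which is therefore mapped into itself. □

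### 3.4 Comments on Theorem Conditions

The convergence theory of [1] requires that no subiteration increase the loss. Predetermined gains must give up this requirement in order to accelerate. A gain that never increases any loss in $\mathcal Q_+(\kappa)$, from any point, lies in $[0,2]$. For $H=I/\kappa$ with $\kappa>2$, an iteration with such gains multiplies the error by at least $1-2/\kappa$.

The experiments of [1] already go beyond the monotone range. At the minimizer of the Rosenbrock function, the first diagonal Hessian entry is $802$. The seesaw gain $0.0060$ in [1, Sect. 5.3] is more than twice the descent limit $2/802$. For this reason, Theorem 3.1 places no restriction on the size of the gains.

Theorem 3.1 is consistent with the accelerated rates in [6–8]. The diagonal entries of our two-parameter test Hessian equal $(s+t)/2$, so fixing the diagonal confines $(s,t)$ to one line. Our proof uses accuracy on the whole square $[\mu,1]^2$.

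Matrix (4) indicates why staggering helps. A long shared step is meant to remove error of small curvature $t$, through the term $2ht$. Because the second subvector reacts at once to the overshoot of the first, the step also produces the term $h^2st$, which is much larger when $hs\gg1$. In (15), a full copy of $\mathcal S_j$ damps each overshoot before the next step of that size is taken.

## 4 Concluding Remarks

For convex quadratic losses, faster convergence of seesaw is not a general property once gains may vary. With a shared gain and a fixed number of subvectors, the best worst-case exponent of $\kappa$ is exactly one, compared with one half for standard steepest descent. Staggered gains lower the seesaw exponent strictly below one. The constants in our bounds are large and have not been optimized, and we make no claim about performance at moderate $\kappa$.

Three questions remain. The first is the best exponent for staggered gains, and in particular whether it equals one half. The second is whether $\Lambda(\kappa)$ can be removed from (3). The third is whether deterministic staggered gains accelerate seesaw globally on all smooth convex losses. Lemma 3.2 uses the symmetry of the residual matrix, so the present argument reaches nonquadratic losses only locally.
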